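# On causal averaging filters with prescribed zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal time-invariant filters with nonnegative impulse response are considered. For an arbitrary sequence of non-real points, we find, up to an absolute constant factor, the least memory of such a filter whose transfer function vanishes at these points. The answer is the value of an extremal problem for subharmonic functions. For a finite set of rejected frequencies, it reduces to an explicit matching formula. We also give a necessary and sufficient condition for an exponentially stable system, rational or not, to acquire a monotone step response in cascade with an exponentially stable causal filter. This carries Poincaré's theorem on polynomials with nonnegative coefficients over to continuous time.

## 1 Introduction

This paper concerns causal smoothing filters whose output is a weighted average of the past input. Such filters preserve the bounds and the monotonicity of a process, and they produce no overshoot. The sub-ideal filters $e^{-a(s+b)^q}$ of Dokuchaev [8] are of this kind after normalization, because $e^{-as^q}$ is the Laplace transform of a one-sided stable law. In [8], the question was how strongly a causal smoothing filter can damp a process. Here we ask which components of a process a causal average can remove completely, and how much memory this requires.

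For polynomials, the qualitative answer is Poincaré's theorem [19]: a real polynomial without positive roots has a multiple with nonnegative coefficients. The degree of the multiple can be bounded from above by treating the roots one pair at a time [4, 15], and from below by counting the roots in an angle [16]. These bounds can differ by an unbounded factor. The same gap occurs for the longest interval on which a trigonometric polynomial with given spectrum keeps its sign; see [12] for the upper bound.

In continuous time, the qualitative answer is known for rational systems [5]. Nonnegative convolution multiples of more general functions were studied in [7, 10], and zeros of transforms of positive measures on a half-line in [11, 18]. The description in [11] covers sets that avoid an angle around the real half-axis on which the transform is bounded. The closest result in spirit is due to Bergweiler and Eremenko [1]. They characterized the limit distributions of zeros of polynomials with positive coefficients by the inequality $u(z)\le u(|z|)$ for the potential.

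We show that the corresponding inequality governs every individual set of zeros, finite or infinite, with only an absolute factor lost in the memory. No separation or regularity of the zeros is assumed. This gives the order of the least degree in Poincaré's theorem, an explicit formula for the memory needed to reject finitely many frequencies, and a criterion for making the step response of an exponentially stable system monotone.

## 2 Problem setting

Let $s=x+iy$, $\mathbf C^+=\{x>0\}$ and $\mathbf U=\{y>0\}$. A filter is called *averaging* if its transfer function is
$$H(s)=\int_{[0,\infty)}e^{-st}P(dt),$$
where $P$ is a probability measure. It has *memory at most $T$* if $P$ is carried by $[0,T]$. In that case $H$ is entire and positive on the real axis, and its zeros come in conjugate pairs.

A transfer function is called *exponentially stable* if it is holomorphic and bounded in some half-plane $x>-\beta$, $\beta>0$, and is real on the real axis.

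Let $Z$ be a finite or infinite sequence in $\mathbf U$, where repetitions stand for multiplicities. Denote by $T(Z)\in[0,\infty]$ the infimum of the memories of the finite-memory averaging filters that vanish on $Z$. We consider three problems.

- **(A)** Find the size of $T(Z)$ for an arbitrary $Z$.
- **(B)** Find it explicitly for $Z=\{i\lambda_1,\dots,i\lambda_n\}$, that is, for the rejection of given frequencies.
- **(C)** Describe the exponentially stable $G$ for which $GK$ is averaging for some exponentially stable $K$.

We call a continuous function $\phi:\mathbf U\to[0,\infty)$ a *test function* if

- **(a)** $\phi$ is subharmonic and vanishes outside a bounded set;
- **(b)** $\int_0^\infty\phi(x+iy)\,dy\le1$ for every real $x$.

Put
$$\Gamma(Z)=\sup_\phi\sum_{z\in Z}\phi(z).$$
It is enough to use *smooth* test functions, meaning restrictions of elements of $C_c^\infty(\mathbf C)$. Indeed, one can mollify $\phi(\cdot+2i\varepsilon)$ at scale $\varepsilon$ and let $\varepsilon\to0$.

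The mean value inequality on discs gives
$$\phi(x+iy)\le 1/y. \tag{1}$$
For real $x_0$ and $r>0$, an example of a test function is
$$r^{-1}\log^+(r/|s-x_0|). \tag{2}$$

Besides textbook facts, we use the following two results.

**Extension from a point** (Ohsawa and Takegoshi [17]). There is an absolute constant $C$ with the following property. Let $u$ be subharmonic in a plane domain $\Pi$, let $u(s_0)=0$, and let $\sigma>0$. Then some holomorphic function $F$ in $\Pi$ satisfies
$$F(s_0)=1,\qquad \int_\Pi\frac{|F|^2e^{-2u}}{(1+\sigma^2|s-s_0|^2)^2}\,dx\,dy\le \frac{C}{\sigma^{2}}. \tag{3}$$

**Log-concave densities** ([13] and [3], respectively). A log-concave probability density $f$ on the line with mean $m$ and variance $\sigma^2$ satisfies
$$\tfrac18\le\sigma\sup f\le1,\qquad \Big|\int(t-m)^3f(t)\,dt\Big|\le2\sigma^3. \tag{4}$$

In Sections 3 and 4, $C$ denotes absolute constants that may change from line to line.

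## 3 The shortest averaging filter with given zeros

**Theorem 1.** *There is an absolute constant $A$ such that, for every nonempty sequence $Z$ in $\mathbf U$,*
$$2\pi\,\Gamma(Z)\le T(Z)\le A\,\Gamma(Z).$$
*If $\Gamma(Z)<\infty$, then some averaging filter vanishing on $Z$ has a density carried by $[0,A\Gamma(Z)]$.*

Let $\Pi=\{x>\alpha\}$ and $I=(\alpha,\infty)$, where $-\infty\le\alpha<\infty$. A subharmonic function $u$ in $\Pi$ will be called a *ridge function* if its restriction $U=u|_I$ is finite and convex, $U'(+\infty)=0$, and
$$u(x+iy)=u(x-iy)\le U(x).$$

The proof uses two lemmas. The first produces a ridge function. It is a duality argument of the kind used for subharmonic minorants by Koosis and by Khabibullin (see [9]).

**Lemma 1.** *If $Z$ is nonempty and $\Gamma(Z)<\infty$, then there is a ridge function $u$ in $\mathbf C$ such that*
$$\Delta u\ge2\pi\sum_{z\in Z}(\delta_z+\delta_{\bar z}),\qquad 0<-U'(-\infty)\le2\pi\Gamma(Z).$$

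*Proof.* By (2), every bounded set contains only finitely many points of $Z$. Let $\mu=\sum_{z\in Z}\delta_z$.

Consider the space of triples $(f_1,f_2,f_3)$ of real continuous functions, ordered pointwise. Here $f_1,f_2$ have compact support in $\overline{\mathbf U}$, and $f_3$ is a function on $\mathbf R$ equal to one constant outside a compact set. For real $\phi\in C_c^\infty(\mathbf C)$, put $\Phi(x)=\int_0^\infty\phi(x+iy)\,dy$. On the subspace of triples $(\phi,\Delta\phi,c-\Phi)$, $c\in\mathbf R$, define the linear functional
$$2\pi\Gamma(Z)\,c-2\pi\int\phi\,d\mu.$$
It is positive by the definition of $\Gamma(Z)$.

Every triple is majorized by an element of this subspace. To see this, take $\phi=\kappa\,g(\log(r/|s+i|))$ on $\overline{\mathbf U}$, where $g$ is smooth, $g=0$ on $(-\infty,0]$ and $g''>0$ on $(0,\infty)$. Then choose $r$, $\kappa$ and $c$ large, in this order.

By the M. Riesz extension theorem, the functional has a positive extension to all triples. Hence there are positive Radon measures $\rho,v$ on $\overline{\mathbf U}$ and $\nu$ on $\mathbf R$ such that $\nu(\mathbf R)\le2\pi\Gamma(Z)$ and
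$$-2\pi\int\phi\,d\mu=\int\phi\,d\rho+\int\Delta\phi\,dv-\int\Phi\,d\nu.$$
In the sense of distributions on $\mathbf C$, this says that
$$\Delta v=\nu\otimes 1_{\{y>0\}}dy-2\pi\mu-\rho.$$

Choose $U$ with $U''=\nu$ and $U'(+\infty)=0$. Then $U(x)-v$ has a nonnegative Laplacian, so it is represented by a subharmonic function $u_1$. We have $u_1\le U$ everywhere and $u_1=U$ for $y<0$. By upper semicontinuity, $u_1=U$ on the real axis as well.

Put $u(s)=u_1(s)+u_1(\bar s)-U(x)$. Its Laplacian is the sum of $2\pi\mu+\rho$ and the reflection of this measure, and its value at each point is the limit of its means over small discs. So $u$ is a ridge function with the required Laplacian. If $\nu$ were zero, then $u$ would be bounded above and hence constant, which is impossible since $\mu\ne0$. $\Box$

The second lemma turns a ridge function into a positive impulse response.

**Lemma 2.** *There is an absolute constant $N$ with the following property. Let $u$ be a ridge function in $\Pi$. If $\Pi=\mathbf C$, assume that $M=-U'(-\infty)\in(0,\infty)$; otherwise put $M=\infty$. Then there is a function $h$, positive on $(0,NM)$ and zero outside $[0,NM]$, whose Laplace transform $H$ converges absolutely in $\Pi$ and satisfies*
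$$\int_{I_0\times\mathbf R}|H|^2e^{-2u}\,dx\,dy<\infty\quad\text{for every compact }I_0\subset I. \tag{5}$$

*Proof.* If $\alpha$ is finite, we may assume that $\alpha=0$, since a translation of $s$ multiplies $h$ by an exponential. Let $N\ge48^2$. The constants $C$ below do not depend on $N$.

*Step 1: regularization of $U$.* We use the self-concordance of log-Laplace transforms, observed by Bubeck and Eldan [3]. Put
$$f(t)=\exp\inf_{x\in I}(U(x)+xt),\qquad V(x)=\log\int e^{-xt}f(t)\,dt,\qquad \sigma=\sqrt{V''}.$$
The function $f$ is log-concave, positive on $(0,M)$ and zero outside $[0,M]$. By convex duality, $\sup_te^{-xt}f(t)=e^{U(x)}$ for $x\in I$. Applying (4) to the density $e^{-xt-V(x)}f(t)$, we obtain
$$-\log8\le U-V+\log\sigma\le0,\qquad |(1/\sigma)'|\le1. \tag{6}$$

If $\alpha=0$, then $f$ is nondecreasing, so $V(0+)=\infty$. Therefore $V'$ and $V''$ are unbounded near $0$, and (6) gives $1/\sigma(x)\le x$. In both cases the following statements hold:

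- $-V'$ maps $I$ onto $(0,M)$;
- the disc of radius $1/(2\sigma(x))$ about any $s\in\Pi$ lies in $\Pi$;
- a primitive $\ell$ of $\sqrt N\sigma$ maps $I$ onto $\mathbf R$.

For $j\in\mathbf Z$, define $x_j$ by $\ell(x_j)=j$, and put
$$\sigma_j=\sigma(x_j),\qquad d_j=\sqrt N\sigma_j,\qquad t_j=-NV'(x_j),$$
$$E_j(x)=V(x)-V(x_j)-V'(x_j)(x-x_j).$$

Let $a=\sigma_j|x-x_j|$ and $\lambda=|\int_{x_j}^x\sigma|$. By (6), $\sigma(x)\ge\sigma_j/(1+a)$. Integrating twice gives
$$E_j\ge a-\log(1+a)\ge\tfrac14\min(a,a^2).$$
On either side of $x_j$, the function $g=dE_j/d\lambda=|E_j'|/\sigma$ satisfies $dg/d\lambda\ge1-g$, again by (6). Hence
$$E_j\ge\lambda-1+e^{-\lambda}\ge\tfrac14\min(\lambda,\lambda^2).$$
Also $|\log(\sigma/\sigma_j)|\le\lambda$ and $|\ell-j|=\sqrt N\lambda$. Consequently,
$$|\log(\sigma/\sigma_j)|\le E_j+1,\qquad |\ell-j|\le NE_j+1,\qquad 3d_j|x-x_j|\le\tfrac14NE_j+36. \tag{7}$$

Finally, $\sigma\le2\sigma_j$ on $[x_j,x_{j+1}]$, so $0<t_j-t_{j+1}\le2d_j$. Thus the intervals $|t-t_j|\le2d_j$ cover $(0,NM)$.

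*Step 2: a holomorphic function for each $x_j$.* Let
$$u_j(s)=u(s)-U(x_j)-V'(x_j)(x-x_j).$$
Then $u_j(x_j)=0$. The ridge property, (6) and (7) give
$$u_j(s)\le u_j(x)\le2E_j(x)+4. \tag{8}$$
Let $F_j$ be given by (3) for $u_j$, $s_0=x_j$ and $\sigma=\sigma_j$.

Fix $s\in\Pi$, and let $s'=x'+iy'$ range over the disc of radius $1/(2\sigma(x))$ about $s$. On this disc, (6) gives
$$E_j(x')\le E_j(x)+E_j'(x)(x'-x)+\tfrac12,\qquad 1+\sigma_j|s'-x_j|\le\tfrac32(1+\sigma_j|s-x_j|).$$
Apply the mean value inequality to $|F_j(s')e^{-2E_j'(x)(s'-s)}|^2$. By (3), (8) and (7),
$$|F_j(s)|\le C\frac{\sigma(x)}{\sigma_j}e^{2E_j(x)}(1+\sigma_j|s-x_j|)^2\le Ce^{3E_j(x)}(1+\sigma_j|s-x_j|)^2.$$

In particular, $|F_j|\le C$ on the disc $\sigma_j|s-x_j|\le\frac12$. We use the Schwarz lemma inside this disc and the last estimate outside it. Since $\sigma_j=N^{-1/2}d_j$, this gives
$$|F_j(s)-1|\le CN^{-1/2}e^{3E_j(x)}(1+d_j|s-x_j|)^2,\qquad s\in\Pi. \tag{9}$$

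*Step 3: the impulse response.* Fix a smooth function $\chi\ge0$, supported in $[-3,3]$ and equal to $1$ on $[-2,2]$. Put
$$q_j(t)=e^{NV(x_j)+x_jt}\,\chi\big((t-t_j)/d_j\big).$$
The two-sided Laplace transform $X$ of $\chi$ satisfies $|X(s)|\le Ce^{3|x|}(1+|s|)^{-4}$. The transform of $q_j$ is
$$Q_j(s)=d_j\,e^{NV(x_j)-(s-x_j)t_j}X(d_j(s-x_j)).$$
The exponential factor has modulus $e^{NV(x)-NE_j(x)}$. So (7) gives
$$|Q_j(s)|\le Cd_j\,e^{NV(x)-\frac34NE_j(x)}(1+d_j|s-x_j|)^{-4}. \tag{10}$$

Define
$$h_j(t)=\frac1{2\pi}\int_{-\infty}^\infty e^{st}Q_j(s)F_j(s)\,dy.$$
By (9), (10) and Cauchy's theorem, the integral converges and does not depend on $x\in I$. Together with (7), the same estimates give, for all $t\in\mathbf R$ and $x\in I$,
$$q_j(t)+\sqrt N\,|h_j(t)-q_j(t)|\le Ce^{NV(x)+xt}\,e^{-|\ell(x)-j|/2}.$$

We sum over $j$ and then minimize over $x$. With $w(t)=\inf_{x\in I}e^{NV(x)+xt}$, this yields
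$$\sum_jq_j\le Cw,\qquad \sum_j|h_j-q_j|\le C_0N^{-1/2}w,$$
where $C_0$ is absolute. The function $w$ is positive on $(0,NM)$ and zero outside $[0,NM]$. On the other hand, $q_j\ge w$ for $|t-t_j|\le2d_j$, so $\sum_jq_j\ge w$ on $(0,NM)$.

Now fix $N=\max(48^2,4C_0^2)$ and put $h=\operatorname{Re}\sum_jh_j$. Then $h\ge w/2$ on $(0,NM)$, and $\sum_j|h_j|\le Cw$ everywhere.

*Step 4: proof of (5).* The function $e^{-xt}w(t)$ is integrable for every $x\in I$. Hence the transform of $\sum_jh_j$ converges absolutely in $\Pi$ and equals $\sum_jQ_jF_j$.

By (8), $e^{-u}\le e^{-u_j+2E_j+4-U}$. It follows from (3), (7) and (10) that
$$\|Q_jF_je^{-u}\|_{L_2(I_0\times\mathbf R)}\le C\sqrt N\,\max_{x\in I_0}e^{NV(x)-U(x)-|\ell(x)-j|/2}.$$
The right-hand side is summable in $j$. Since $u(\bar s)=u(s)$, taking the real part of $\sum_jh_j$ preserves (5). $\Box$

*Proof of Theorem 1.* We begin with the lower bound. Let $H$ be an averaging filter of memory at most $T$ that vanishes on $Z$. Put $U(x)=\log H(x)$ and $v(s)=U(x)-\log|H(s)|$. Positivity of $P$ gives $v\ge0$. Near the real axis $v$ is smooth, and on the axis $v=v_y=0$. For a smooth test function $\phi$, Green's formula therefore gives
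$$0\le\int_{\mathbf U}v\,\Delta\phi\,dx\,dy=\int_{\mathbf U}U''\phi\,dx\,dy-2\pi\sum_{z\in\mathbf U,\ H(z)=0}\phi(z). \tag{11}$$
The number $-U'(x)$ is the mean of a probability measure on $[0,T]$, and $U''(x)$ is its variance. Hence $U''\ge0$ and $\int U''dx\le T$. By Condition (b), $2\pi\Gamma(Z)\le T$.

For the upper bound, let $\Gamma(Z)<\infty$ and apply Lemma 2 to the function $u$ from Lemma 1. If $z$ occurs $m$ times in $Z$, then $u(s)\le m\log|s-z|+O(1)$ near $z$. So (5) forces $H$ to vanish at $z$ to order at least $m$. The density $h/H(0)$ is carried by $[0,2\pi N\Gamma(Z)]$. This proves the theorem with $A=2\pi N$. $\Box$

**Corollary 1.** *Let $Z$ be finite and nonempty. Consider the real solutions of the homogeneous differential equation with constant coefficients whose characteristic roots are $-z$ and $-\bar z$, $z\in Z$. The supremum of the lengths of intervals on which such a solution can stay positive lies between $2\pi\Gamma(Z)$ and $A\Gamma(Z)$.*

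*Proof.* Let $\gamma(t)$ be the vector formed by a basis of real solutions. An averaging filter of memory at most $L$ that vanishes on $Z$ exists exactly when $0$ lies in the compact convex hull of $\gamma([0,L])$. By separation, this fails exactly when some solution is positive on $[0,L]$. So the supremum equals $T(Z)$. $\Box$

The next corollary treats discrete time.

**Corollary 2.** *Let $p$ be a nonconstant real polynomial without roots in $[0,\infty)$, and let $Z$ be the sequence of zeros of $p(e^{-s})$ in $\mathbf U$. The least degree of a nonzero multiple of $p$ with nonnegative coefficients lies between $2\pi\Gamma(Z)$ and $A\Gamma(Z)$.*

*Proof.* If $q$ is such a multiple, then $q(e^{-s})/q(1)$ is an averaging filter of memory at most $\deg q$. This gives the lower bound.

Conversely, let $h$ be the density from Theorem 1, and let $e^{-z}$ be a root of $p$ of multiplicity greater than $r$. The $1$-periodic function
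$$\theta\mapsto\sum_n(n+\theta)^re^{-z(n+\theta)}h(n+\theta)$$
has Fourier coefficients $(-1)^rH^{(r)}(z+2\pi ik)=0$. Hence $p(\zeta)$ divides $\sum_nh(n+\theta)\zeta^n$ for almost all $\theta\in(0,1)$. This polynomial has nonnegative coefficients and degree at most $A\Gamma(Z)$, and it is nonzero for a set of $\theta$ of positive measure. $\Box$

## 4 Rejection of given frequencies

For a finite sequence $\Lambda$ of frequencies $0<\lambda_1\le\dots\le\lambda_n$, put
$$R(\Lambda)=\inf\Big\{a+\sum_{r=1}^n\Big|\frac1{\lambda_r}-\frac a{k_r}\Big|\Big\},$$
where the infimum is taken over $a>0$ and distinct positive integers $k_1,\dots,k_n$.

The moving average of length $2\pi a$ rejects the frequencies $k/a$. Thus $R(\Lambda)$ charges for the length of one moving average and for the total change of periods needed to move its zeros onto $\Lambda$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every finite nonempty $\Lambda$,*
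$$C^{-1}R(\Lambda)\le T(i\Lambda)\le C\,R(\Lambda).$$

For infinite sequences, convergence of the sum in $R(\Lambda)$ is Redheffer's form [20] of the Beurling–Malliavin condition [2]. That theory concerns signed impulse responses and is insensitive to any finite set of frequencies. Theorem 2 is uniform over finite sets, but it does not give a sharp constant. The first half of its proof plays the role of Nazarov's correction lemma in [14].

*Proof of Theorem 2.* Write $\Gamma=\Gamma(i\Lambda)$. By (1) and (2), $0<\Gamma<\infty$. By Theorem 1, it suffices to compare $\Gamma$ with $R(\Lambda)$. We use the variable $W=X+iY=-1/s$.

*The estimate $\Gamma\le CR(\Lambda)$.* Let $\phi$ be a smooth test function, and put $\psi(Y)=\phi(i/Y)/10$. This function is continuous and bounded, and it vanishes near $0$. Moreover, $\psi(Y)\le Y/10$ and $\int\psi Y^{-2}dY\le1$. Its least $1$-Lipschitz majorant is
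$$L(Y)=\max_{Y'}\big(\psi(Y')-|Y-Y'|\big).$$
We claim that
$$\int_0^\infty L(Y)Y^{-2}\,dY\le C. \tag{12}$$

Fix $Y_0>0$ and let $J(Y_0)=[Y_0/2,3Y_0/2]$. By (1), the subharmonic function $\phi(-1/W)/10$ is at most $Y_0$ in the disc $|W-iY_0|\le Y_0/2$. Apply the maximum principle in the left and right halves of this disc. For $|W-iY_0|\le Y_0/4$, the function is then at most $C|X|$ plus the half-plane Poisson integral of $\psi1_{J(Y_0)}$. Averaging over the disc $|W-iY_0|\le\eta$, where $\eta\le Y_0/4$, gives
$$\psi(Y_0)\le C\eta+C\int_{J(Y_0)}\frac{\eta\,\psi(Y)}{(\eta+|Y-Y_0|)^2}\,dY. \tag{13}$$

If $L(Y)>0$ and the maximum defining $L(Y)$ is attained at $Y'$, then $L(Y')=\psi(Y')>|Y-Y'|$. By the Vitali covering lemma, there are disjoint intervals $B_k=(Y_k-r_k,Y_k+r_k)$, with $r_k=\psi(Y_k)=L(Y_k)$, whose fivefold enlargements cover $\{L>0\}$. On the enlargement of $B_k$ we have $L\le6r_k$ and $Y\ge Y_k/2$. Thus
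$$\int LY^{-2}dY\le CS,\qquad S=\sum_kr_k^2/Y_k^2.$$
The sum $S$ is finite, because the $B_k$ are disjoint, have bounded lengths and stay away from $0$.

Use (13) with $Y_0=Y_k$ and $\eta=\varepsilon r_k$, where $0<\varepsilon<1$. Separate the integral over $B_k$, multiply by $r_k/Y_k^2$, and sum over $k$. This gives
$$S\le C\varepsilon S+\frac C\varepsilon+C\varepsilon\sum_k\frac{r_k^2}{Y_k^2}\int_{J(Y_k)}\frac{L(Y)\,dY}{(r_k+|Y-Y_k|)^2}.$$
The points where $L(Y)\le r_k$ contribute at most $2S$ to the last sum.

For the other points, observe that $r_k+|Y-Y_k|\ge\max(L(Y),|Y-Y'|)$ for all $Y'\in B_k$. Therefore
$$\sum_{k:\,r_k<L(Y)}\frac{r_k^2}{(r_k+|Y-Y_k|)^2}\le\frac{L(Y)}2\int_{\mathbf R}\frac{dY'}{\max(L(Y),|Y-Y'|)^2}=2.$$
So these points contribute at most $C\int LY^{-2}dY\le CS$. We obtain $S\le C/\varepsilon+C\varepsilon S$, and a small absolute $\varepsilon$ gives (12).

The interval $[a/(k+1),a/k]$ has measure $1/a$ with respect to $Y^{-2}dY$, and the lengths of these intervals add up to $a$. Since $L$ is $1$-Lipschitz, (12) gives $\sum_{k\ge1}L(a/k)\le Ca$. Hence
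$$\frac1{10}\sum_r\phi(i\lambda_r)\le\sum_rL(1/\lambda_r)\le Ca+\sum_r\Big|\frac1{\lambda_r}-\frac a{k_r}\Big|.$$
This proves that $\Gamma\le CR(\Lambda)$.

*The estimate $R(\Lambda)\le105\,\Gamma$.* Put $a=100\Gamma$, $k_0=0$ and $k_r=\max(k_{r-1}+1,\lceil a\lambda_r\rceil)$. Divide the indices into blocks, starting a new block whenever $k_r=\lceil a\lambda_r\rceil$.

A block of $m$ indices uses consecutive integers $k,\dots,k+m-1$, and its frequencies satisfy $k-1<a\lambda_r\le k+m-1$. By (2), at most $e\Gamma y$ frequencies lie in $(0,y]$. Hence $m\le0.03(k+m-1)$, and in particular $k>1$.

All the numbers $1/\lambda_r$ and $a/k_r$ of the block lie in $[a/(k+m-1),\,a/(k-1)]$. The centre $c$ and length $d$ of this interval satisfy $d\le c/4$ and $d/c^2\le m/a$. Number the blocks by $j$ and put $D=\sum_jm_jd_j$. Then $R(\Lambda)\le a+D$.

Consider the continuous subharmonic functions
$$g_j(W)=\Big|\operatorname{Re}\sqrt{(W-ic_j)^2+d_j^2}\,\Big|.$$
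For the frequencies of the $j$th block, $g_j(i/\lambda_r)\ge\frac{\sqrt3}2d_j$. In the disc $|W-ic_j|\le2d_j$ we have $g_j\le3d_j$.

Outside this disc, $g_j\le2|X|$. Indeed, write the square root as $\xi+i\eta$, so that $\xi\eta=X(Y-c_j)$. If $|\xi|>2|X|$, then $|\eta|\le|Y-c_j|/2$, and
$$d_j^2=\xi^2-X^2+(Y-c_j)^2-\eta^2\ge\tfrac34|W-ic_j|^2.$$

In the $s$-plane, the disc becomes a disc of diameter at most $16d_j/(3c_j^2)$, and $|X|=|x|/|s|^2$. So the integrals of $\phi(s)=\max_jg_j(-1/s)$ over vertical half-lines are at most $\pi+16D/a$. Since $\phi(s)\to0$ at infinity, the function $(\phi-\varepsilon)_+/(\pi+16D/a)$ is a test function for every $\varepsilon>0$. Letting $\varepsilon\to0$, we obtain
$$\tfrac{\sqrt3}2D\le\Gamma\,(\pi+16D/a)=\pi\Gamma+0.16D.$$
Thus $D\le5\Gamma$, and the proof is complete. $\Box$

By the proof of Corollary 1, for distinct frequencies $R(\Lambda)$ is also the order of the longest interval on which a real sum $\sum_r(a_r\cos\lambda_rt+b_r\sin\lambda_rt)$ can have no zeros.

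## 5 Systems that admit a monotone step response

**Theorem 3.** *Let $G$ be exponentially stable and not identically zero, and let $Z$ be the sequence of its zeros in the sector $0<y\le x$. The following statements are equivalent.*

1. *$GK$ is averaging for some exponentially stable $K$.*
2. *$G$ has no zeros on $[0,\infty)$, and $\Gamma(Z)<\infty$.*

Here $GK$ may have infinite memory, and the impulse response of $K$ may change sign.

*Proof of Theorem 3.* Assume that $H=GK$ is averaging. Then $H>0$ on $[0,\infty)$, so $G$ has no zeros there. Also $\int_0^\infty(\log H)''dx\le-H'(0)<\infty$.

Let $\phi$ be a smooth test function. Put $\phi_1=(\phi-3\operatorname{Re}(1/s))_+$ for $0<\arg s<\pi/3$, and $\phi_1=0$ elsewhere in $\mathbf U$. This function vanishes near the ray $\arg s=\pi/3$ by (1), and near the origin because $\phi$ is bounded. So $\phi_1$ is a test function supported in a compact subset of $\mathbf C^+$. Applying (11) to its smooth approximations, we obtain
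$$\sum_{z\in Z}\phi(z)\le\frac{-H'(0)}{2\pi}+3\sum_{z\in Z}\operatorname{Re}\frac1z.$$
The last sum is finite by the Blaschke condition. Hence $\Gamma(Z)<\infty$.

Now assume statement 2. In the rest of the proof, constants may depend on $G$. Choose $\beta>0$ such that $G$ is holomorphic and bounded for $x>-3\beta$ and has no zeros on $[-2\beta,\infty)$. We may assume that $|G|\le1$ in this half-plane. In $\mathbf C^+$, write
$$\widetilde G(s)=G(s-2\beta)=B(s)G_1(s),$$
where $B$ is the Blaschke product with zeros $z+2\beta$ and $\bar z+2\beta$, $z\in Z$.

The zeros $a+ib$ of $G_1$ satisfy $|b|>a-2\beta$ and stay away from the segment $[0,4\beta]$. Therefore $|b|\ge ca$ for some $c>0$. The canonical factorization of $G_1$ can be written as
$$-\log|G_1(s)|=\gamma x+\int w_\zeta(s)\,m(d\zeta),$$
where, for $\zeta=a+ib$,
$$w_\zeta(s)=\int_{-1}^1\operatorname{Re}\Big(\frac1{s-\theta a-ib}+\frac1{s-\theta a+ib}\Big)d\theta.$$
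Here $\gamma\ge0$, and $m$ is a positive measure on $\{a\ge0,\ b\ge ca\}$ with $\int(1+|\zeta|)^{-2}dm<\infty$. For $a>0$, the kernel $w_\zeta$ is a sum of two Green functions divided by $a$. For $a=0$, it is a multiple of a sum of two Poisson kernels. In particular, $w_\zeta\ge0$ in $\mathbf C^+$.

The distance from a point $x>0$ to the segments $[-a,a]\pm ib$ is at least $c_1(x+|\zeta|)$ for some $c_1>0$. In the disc about $x$ with half this radius, $w_\zeta$ is harmonic, even in $y$, and bounded in modulus by $C/(x+|\zeta|)$. We use this for small $|y|$, and the inequality $w_\zeta\ge0$ for the other values of $y$. For $x\ge\beta$, the result is
$$w_\zeta(x)-w_\zeta(s)\le\frac C{x+|\zeta|}\min\Big(1,\frac{y^2}{(x+|\zeta|)^2}\Big)\le\frac{C_1}{\beta+|\zeta|}\log\frac{|s+|\zeta||}{x+|\zeta|}.$$

It follows that the subharmonic function
$$u_1(s)=\log|G_1(s)|-C_1\int\log\frac{|s+|\zeta||}{\beta+|\zeta|}\,\frac{m(d\zeta)}{\beta+|\zeta|}$$
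satisfies $u_1(s)\le u_1(x)$ and $u_1\le\log|G_1|\le0$ for $x>\beta$. The integral converges locally uniformly there and is harmonic. The function $u_1$ is harmonic near the real axis, so on the axis $\partial_x^2u_1=-\partial_y^2u_1\ge0$. Being convex and bounded above, $u_1(x)$ has a finite limiting slope at $+\infty$.

Let $u_2$ be given by Lemma 1 for the sequence $Z+2\beta$, or put $u_2=0$ if $Z$ is empty. For a suitable real $\gamma_1$, the function $u=u_1+u_2+\gamma_1x$ is a ridge function in $\{x>\beta\}$. Let $H$ be given by Lemma 2.

By (5), $H$ vanishes at every zero of $\widetilde G$ in this half-plane, with at least the same multiplicity. Hence $K_1=H/\widetilde G$ is holomorphic there.

The zeros of $B$ lie in the sector $|y|\le x-2\beta$, and the reciprocals of their moduli are summable. So $|B|$ is bounded below in the strip $1.1\beta\le x\le1.9\beta$, and $u\le\log|\widetilde G|+C$ in this strip. By (5), $K_1$ is square integrable over the strip. Therefore it is bounded on the line $x=1.5\beta$.

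To the right of this line, $K_1$ is a quotient of bounded holomorphic functions, and it is continuous up to the boundary. The Nevanlinna factorization [6, Chapter 1] then shows that $e^{-\tau s}K_1(s)$ is bounded there for some $\tau\ge0$. Put
$$K(s)=e^{-\tau s}K_1(s+2\beta)/H(2\beta).$$
This function is exponentially stable, and $G(s)K(s)=e^{-\tau s}H(s+2\beta)/H(2\beta)$ is the transform of a probability density on $[0,\infty)$. $\Box$

One may multiply $K$ by any of the normalized filters $e^{ab^q-a(s+b)^q}$ from [8], where $a,b>0$ and $0<q<1$. The cascade remains averaging and acquires their damping of high frequencies.

## 6 Illustrative examples

*Clustered frequencies.* A zero at $x+iy$ is produced by a suitable measure on the two points $0$ and $\pi/y$. Convolving such measures gives the classical type of bound $T(Z)\le\pi\sum_{z\in Z}1/\operatorname{Im}z$.

Let $\Lambda$ contain each frequency $2^j$, $1\le j\le J$, with multiplicity $2^j$. The bound above is $\pi J$, while counting the frequencies in intervals $(0,y]$ gives only a lower bound of order $1$. By Theorem 2, the true order is $\sqrt J$.

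Indeed, take $a=\lceil\sqrt J\rceil$ and assign the integers in $[a2^j,(a+1)2^j)$ to the $j$th cluster. This gives $R(\Lambda)\le a+J/a$. Conversely, for any $a$ and any assignment, at least half of the integers of the $j$th cluster satisfy $|k-a2^j|\ge2^j/4$. Each of them contributes at least $2^{-j}/(4a+1)$. Hence
$$R(\Lambda)\ge\inf_{a>0}\Big(a+\frac J{8a+2}\Big).$$

*Horizontally separated zeros.* Let $Z=\{x_n+iy_n\}$, and suppose that no real point belongs to more than $\kappa$ of the intervals $[x_n-2y_n,x_n+2y_n]$. Taking finite sums of the functions (2) with $x_0=x_n$ and $r=2y_n$, and using (1), we obtain
$$\frac{\log2}{2\kappa}\sum_n\frac1{y_n}\le\Gamma(Z)\le\sum_n\frac1{y_n}.$$
For such zeros, treating one pair at a time is optimal up to a factor depending only on $\kappa$.

*Systems without real zeros.* Let $G$ be the Blaschke product for the half-plane $x>-1$ with zeros $4^n\pm in^\alpha$, $n\ge1$, where $0<\alpha\le2$, normalized to be real on the real axis. It is exponentially stable and has no real zeros. By Theorem 3 and the preceding example, it can be completed to an averaging filter by an exponentially stable $K$ if and only if $\alpha>1$. So the absence of nonnegative real zeros, which suffices for rational systems, does not suffice in general.

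## 7 Conclusion

The least memory of a causal averaging filter with prescribed zeros is comparable to $\Gamma(Z)$, with absolute constants. The same quantity gives the order of the least degree in Poincaré's theorem. Together with the absence of nonnegative real zeros, it decides which exponentially stable systems admit a monotone step response. For finitely many rejected frequencies, it is comparable to the explicit quantity $R(\Lambda)$.

The constant $A$ obtained here is large, and its best value is not determined. For general complex zeros, $\Gamma(Z)$ is given by an extremal problem rather than a closed formula. It also remains to find when the filter $K$ in Theorem 3 can itself be chosen with a nonnegative impulse response.

## References

[1] W. Bergweiler, A. Eremenko, Distribution of zeros of polynomials with positive coefficients, *Ann. Acad. Sci. Fenn. Math.* 40 (2015).

[2] A. Beurling, P. Malliavin, On the closure of characters and the zeros of entire functions, *Acta Math.* 118 (1967).

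[3] S. Bubeck, R. Eldan, The entropic barrier: exponential families, log-concave geometry, and self-concordance, *Math. Oper. Res.* 44 (2019).

[4] D. R. Curtiss, Recent extensions of Descartes' rule of signs, *Ann. of Math.* 19 (1918).

[5] S. Darbha, On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response, *Automatica* 39 (2003).

[6] L. de Branges, *Hilbert Spaces of Entire Functions*, Prentice-Hall, 1968.

[7] H. G. Diamond, M. Essén, Functions with non-negative convolutions, *J. Math. Anal. Appl.* 63 (1978).

[8] N. Dokuchaev, On sub-ideal causal smoothing filters, *Signal Processing* 92 (2012); arXiv:1012.5883.

[9] P. Koosis, *Leçons sur le théorème de Beurling et Malliavin*, Les Publications CRM, 1996; B. N. Khabibullin, Dual representation of superlinear functionals and its applications in function theory, I, II, *Izv. Math.* 65 (2001).

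[10] O. M. Katkova, A. M. Vishnyakova, A continual analogue of a theorem by M. Fekete and G. Pólya, Kharkov State University, 2001.

[11] O. M. Katkova, A. M. Vishnyakova, On the zeros of entire absolutely monotonic functions, *Mat. Fiz. Anal. Geom.* 11 (2004).

[12] G. Kozma, F. Oravecz, On the gaps between zeros of trigonometric polynomials, *Real Anal. Exchange* 28 (2002/03).

[13] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30 (2007).

[14] J. Mashreghi, F. L. Nazarov, V. P. Havin, Beurling–Malliavin multiplier theorem: the seventh proof, *St. Petersburg Math. J.* 17 (2006).

[15] T. S. Motzkin, E. G. Straus, Divisors of polynomials and power series with positive coefficients, *Pacific J. Math.* 29 (1969).

[16] N. Obrechkoff, Sur un problème de Laguerre, *C. R. Acad. Sci. Paris* 177 (1923).

[17] T. Ohsawa, K. Takegoshi, On the extension of $L^2$ holomorphic functions, *Math. Z.* 195 (1987).

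[18] I. V. Ostrovskii, Zeros of entire characteristic functions of distributions with support on the half-axis, *Theory Probab. Appl.* 33 (1988).

[19] H. Poincaré, Sur les équations algébriques, *C. R. Acad. Sci. Paris* 97 (1883).

[20] R. M. Redheffer, Two consequences of the Beurling–Malliavin theory, *Proc. Amer. Math. Soc.* 36 (1972).
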